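# Sharp mixing rates for Metropolis sampling on implicitly defined manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard method for sampling on a manifold defined by equations takes a Gaussian tangent step, projects it onto the manifold with a nonlinear solver, checks that the solver can undo the move, and applies a Metropolis filter. This chain is known to be reversible, but its speed in high dimension has remained open. We determine its worst-case dependence on the dimension, up to logarithms. Consider the uniform measure, with Poincaré constant $C_P$, on a $d$-dimensional manifold of reach $\tau$. With the best fixed step size, the relaxation time is of order $C_Pd^2/\tau^2$, while the mixing time from a warm start is of order $C_Pd^{3/2}/\tau^2$. Drawing the step size among $O(\log d)$ values lowers the relaxation time to $C_Pd^{3/2}/\tau^2$, and no distribution of step sizes does better. The upper bounds extend to non-uniform targets. They involve neither the ambient dimension nor derivatives of the curvature, and they allow the solver to fail or to return a distant solution on long steps.

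## 1 Introduction

Distributions supported on a submanifold $\mathsf M=\{x\in\mathbb R^n:q(x)=0\}$ arise whenever a model is conditioned on an equality. Examples include conditional testing (Diaconis et al., 2013), constrained models in learning and vision (Brubaker et al., 2012), inference in differentiable generative models (Graham & Storkey, 2017) and low-noise inverse problems (Au et al., 2023). In such applications one can evaluate $q$ and its Jacobian, but geodesics and heat kernels are not available.

Practical samplers therefore move along the tangent space and then solve a nonlinear equation to return to $\mathsf M$. This equation may have no solution, or several. Zappa et al. (2018) showed that a reverse projection check makes the resulting Metropolis chain exactly reversible. We call their algorithm Projected Random Walk Metropolis (PRWM). It is also the force-free, one-step case of the constrained Hamiltonian samplers of Lelièvre et al. (2019). Existing mixing bounds on manifolds mostly concern other algorithms, built on geodesics or Brownian motion, or targets concentrated on a nearly flat piece of $\mathsf M$. They do not say how large a step PRWM can take on a curved manifold, nor how many steps it needs.

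We answer both questions. For uniform targets, the following rates hold as upper bounds and as worst-case lower bounds, up to logarithmic factors.

| Step size | Relaxation time | Mixing time from a warm start |
|---|---|---|
| Fixed | $C_P\,d^{2}/\tau^2$ | $C_P\,d^{3/2}/\tau^2$ |
| Random | $C_P\,d^{3/2}/\tau^2$ | $C_P\,d^{3/2}/\tau^2$ |

The main tool is a Hardy-type inequality for the mean log-acceptance ratio. It shows that the regions where a large step is rejected are thin, so that smaller steps suffice to leave them.

Section 2 gives the setting and Section 3 describes the algorithm. The results are stated in Section 4 and compared with earlier work in Section 5. Complete proofs are in the appendices.

**Notation.** We write $P_x$ for the orthogonal projector onto the tangent space $T_x$, and $Q_x=I-P_x$. The geodesic distance, exponential map and volume of $\mathsf M$ are $\mathrm{dist}$, $\exp$ and $\mathrm{vol}$. For functions on $\mathsf M$, $\nabla$ and $\nabla^2$ are the Riemannian gradient and Hessian. The norm of $L^2(\pi)$ is $\|\cdot\|$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

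## 2 Setting and Background

Let $\mathsf M\subset\mathbb R^n$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$. The target is $\mathrm d\pi\propto e^{-V}\mathrm d\mathrm{vol}$.

**A1.** For all $x,y\in\mathsf M$, $\;|Q_x(y-x)|\le|y-x|^2/(2\tau)$.

**A2.** $V=V_1+V_2$, where $V_1,V_2$ are smooth, $|\nabla V_1|\le L$ and $|\nabla^2V_2|_{\rm op}\le\beta$.

We denote by $C_P$ the smallest constant such that $\mathrm{Var}_\pi(f)\le C_P\|\nabla f\|^2$ for all smooth $f$.

### 2.1 Reach and local projection

Assumption A1 says exactly that $\mathsf M$ has reach at least $\tau$ (Federer, 1959, Theorem 4.18). It implies that short tangent steps have a canonical projection.

**Lemma 1.** *Assume A1. Let $x\in\mathsf M$ and $\mathsf U_x=\{y\in\mathsf M:|y-x|<\tau/5\}$.*

*(a) For $y,y'\in\mathsf U_x$, we have $|P_x(y'-y)|\ge\frac45|y'-y|$.*

*(b) For $v\in T_x$ with $|v|\le\tau/10$, exactly one point $Y_x(v)\in\mathsf U_x$ satisfies $P_x(Y_x(v)-x)=v$.*

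*(c) For such $v$, we have $\mathrm{dist}(Y_x(v),\exp_xv)\le|v|^3/(2\tau^2)$.*

### 2.2 Measures of convergence

The Dirichlet form and the relaxation time of a $\pi$-reversible kernel $K$ are
$$\mathcal E_K(f)=\frac12\iint(f(y)-f(x))^2K(x,\mathrm dy)\pi(\mathrm dx),\qquad t_{\rm rel}(K)=\sup_f\frac{\mathrm{Var}_\pi(f)}{\mathcal E_K(f)}.$$
The lazy kernel $\bar K=(I+K)/2$ satisfies $\chi^2(\mu\bar K^k|\pi)\le e^{-k/t_{\rm rel}(K)}\chi^2(\mu|\pi)$. We say that $\mu$ is *$W$-warm* if $\mathrm d\mu/\mathrm d\pi\le W$.

## 3 The PRWM algorithm

### 3.1 The projection solver

A *solver* is a measurable map $\mathrm{Sol}$ which, given $x\in\mathsf M$ and $v\in T_x$, either fails or returns some $y\in\mathsf M$ with $P_x(y-x)=v$. We restrict its behaviour only on short steps.

**A3.** If $|v|\le\tau/10$, then $\mathrm{Sol}(x,v)=Y_x(v)$.

**Example of a regular level set.** Let $\mathsf M=q^{-1}(0)$ with $q:\mathbb R^n\to\mathbb R^{n-d}$. Suppose that $Dq$ is $\Lambda$-Lipschitz and that its singular values on $\mathsf M$ are at least $\Lambda\tau$. Taylor's formula gives $|Dq(x)(y-x)|\le\Lambda|y-x|^2/2$ for $x,y\in\mathsf M$, so A1 holds.

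Starting from $w=0$, iterate
$$w\leftarrow w-Dq(x)^{+}q(x+v+w),$$
where $+$ denotes the pseudo-inverse. Return $x+v+w_\infty$ if the limit $w_\infty$ exists, and fail otherwise. For $|v|\le\tau/10$, the iteration maps the normal ball $\{|w|\le|v|\}$ into $\{|w|\le|v|^2/\tau\}$, with Lipschitz constant at most $\sqrt2|v|/\tau<1/7$. It thus converges geometrically, and the returned point lies in $\mathsf U_x$. Hence A3 holds.

### 3.2 Steps of the algorithm

Given the current state $x$ and a step size $s>0$, the kernel $K_s$ acts as follows.

> **Step 1.** Draw $v\sim\mathrm N(0,s^2P_x)$.
>
> **Step 2.** Compute $y=\mathrm{Sol}(x,v)$. If the solver fails, stay at $x$.
>
> **Step 3.** Set $v'=P_y(x-y)$. Unless $\mathrm{Sol}(y,v')=x$, stay at $x$.
>
> **Step 4.** Move to $y$ with probability $1\wedge\exp\big[V(x)-V(y)+(|v|^2-|v'|^2)/(2s^2)\big]$. Otherwise stay at $x$.

We also consider the version that draws a new dyadic step size at each iteration:
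$$K_{\sigma,J}=\frac1{J+1}\sum_{j=0}^JK_{2^{-j}\sigma}.$$

We recall the reversibility argument of Zappa et al. (2018). Let $E_x$ be an orthonormal frame of $T_x$, and set
$$\Gamma(x,y)=|\det(E_x^\top E_y)|,\qquad k_s(x,y)=(2\pi s^2)^{-d/2}e^{-|P_x(y-x)|^2/(2s^2)}\,\Gamma(x,y).$$
The map $y\mapsto P_x(y-x)$ has Jacobian $\Gamma(x,y)$ and is injective on the set of outputs of $\mathrm{Sol}(x,\cdot)$. By the area formula, accepted moves in stationarity have density proportional to
$$\min\{e^{-V(x)}k_s(x,y),\,e^{-V(y)}k_s(y,x)\}\;\mathbf 1\{\mathrm{Sol}(x,v)=y,\ \mathrm{Sol}(y,v')=x\},\tag{1}$$
where $v=P_x(y-x)$ and $v'=P_y(x-y)$. This expression is symmetric, so $K_s$ is $\pi$-reversible.

### 3.3 About the size of the acceptance ratio

Let $N(x,y)=|Q_x(y-x)|^2$. By Pythagoras' theorem, the exponent in Step 4 equals $R_s(x,y)+V_2(x)-V_2(y)$, where
$$R_s(x,y)=V_1(x)-V_1(y)+\frac{N(y,x)-N(x,y)}{2s^2}.\tag{2}$$
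The relevant small parameter is
$$\eta(s)=Ls+d^{3/2}s^2/\tau^2.$$
A typical move has length $s\sqrt d$, so A1 and A2 only give $|R_s|\le C\sqrt d\,\eta(s)$. We will see that $R_s$ is of order $\eta(s)$ from most starting points. This factor $\sqrt d$ separates the exponents $2$ and $3/2$.

## 4 Theoretical results

### 4.1 Upper bounds

Set
$$\Theta=1+C_P\big(L^2+\beta d+d^{3/2}/\tau^2\big).$$

**Theorem 2.** *Assume A1, A2, A3. There are universal constants $c_0,C_1,C$ such that the following holds. If*
$$\beta d\sigma^2\le1,\qquad\eta(\sigma)\le c_0,\qquad\sqrt d\,\eta(2^{-J}\sigma)\le c_0,$$
*then $t_{\rm rel}(K_{\sigma,J})\le C(J+1)(1+C_P/\sigma^2)$. In particular:*

*(a) For $\sigma^{-2}=C_1(L^2d+\beta d+d^2/\tau^2)$,*
$$t_{\rm rel}(K_\sigma)\le C\big[1+C_P(L^2d+\beta d+d^2/\tau^2)\big].$$

*(b) For $\sigma^{-2}=C_1(L^2+\beta d+d^{3/2}/\tau^2)$ and $J=\lceil\frac12\log_2d\rceil$,*
$$t_{\rm rel}(K_{\sigma,J})\le C\,\Theta\log(2d).$$

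From a warm start, a fixed step size already achieves the faster rate.

**Theorem 3.** *Assume A1, A2, A3. Let $\mu$ be $W$-warm, $\varepsilon\in(0,1)$ and $H=\log(2W\Theta/\varepsilon)$. Take $\sigma^{-2}=C_1H(L^2+\beta d+d^{3/2}/\tau^2)$, with $C_1$ a large enough universal constant. Then $\chi^2(\mu\bar K_\sigma^k|\pi)\le\varepsilon^2$ for all $k\ge CH^2\Theta$.*

*Outline of the proofs.* The details are in Appendices B and C. Each proposal is close to a geodesic segment. As a function of the velocity at the midpoint of this segment, $R_s$ is odd and Lipschitz, so it concentrates around zero. Liouville's theorem turns this into a Hardy-type inequality for the mean $m_s(x)$ of $R_s$ from $x$.

Where $|m_s|$ is bounded, averaging a function $f$ over acceptable proposals produces a smooth function whose gradient is controlled by the Dirichlet form. Every other point belongs to a region where some step size is good and twice that step size is bad. The Hardy inequality lets us absorb the contribution of these regions.

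### 4.2 Lower bounds

**Theorem 4.** *Fix $\kappa\ge1$. There is $c_\kappa>0$ such that, for all large $d$ and all $\varrho\in[1,d^\kappa]$, there are two $d$-dimensional manifolds $\mathsf M,\mathsf M'\subset\mathbb R^{d+2}$ with the following properties. Both satisfy A1 with $\tau=1/2$, and their uniform measures have $C_P=\varrho^2$. For $V=0$ and every solver satisfying A3:*

*(a) On $\mathsf M$, let $K=\int K_s\,\nu(\mathrm ds)$, where $\nu$ is any probability measure on $(0,\infty)$. Then*
$$t_{\rm rel}(K)\ge c_\kappa\,C_Pd^{3/2}/\log d.$$
*Moreover, some $3$-warm $\mu$ satisfies $\mathrm{TV}(\mu\bar K^k,\pi)\ge1/4$ for all $k\le c_\kappa C_Pd^{3/2}/\log d$.*

*(b) On $\mathsf M'$, for every $s>0$,*
$$t_{\rm rel}(K_s)\ge c_\kappa\,C_Pd^2/\log^2d.$$

The manifolds do not depend on the step size, so tuning it to the instance does not help. Other values of $\tau$ follow by scaling.

*Outline of the proof.* The details are in Appendix D. Both manifolds are products of a circle with a sphere carrying fine ripples. In (a), the projection correlates a long move with the ripples at its starting point, but not with those at its endpoint. A proposal can therefore be told apart from its reversal, and the symmetry of (1) forces rejection. In (b), finer ripples create a small set from which every long move is very likely to be rejected.

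## 5 Related work

**Samplers based on projection.** Brubaker et al. (2012), Zappa et al. (2018) and Lelièvre et al. (2019) develop these methods and study their correctness. Schwarz et al. (2022) prove that random walks based on retractions converge to Brownian motion as the step size vanishes. The closest quantitative result we know is that of Tang et al. (2023), who bound the mixing time of a random walk Metropolis algorithm on a submanifold for posteriors in the large-sample regime. There the target concentrates on a shrinking, nearly flat region. Theorems 2 and 3 need no such concentration, and Theorem 4 shows that their curvature term is necessary.

**Intrinsic samplers.** Geodesic walks are analysed by Lebeau & Michel (2010) in the small-step limit, by Mangoubi & Smith (2018) under positive curvature, and by Goyal & Shetty (2019) under non-negative curvature. A recent preprint (arXiv:2612.42045) treats geodesic walk Metropolis. Cheng et al. (2022) study Langevin steps along the exponential map, and Guan et al. (2025) build a proximal sampler on heat-kernel oracles. On a general level set these operations have to be approximated. In our work, geodesics appear only in the proofs.

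**Euclidean Metropolis algorithms.** The term $\beta d$ agrees with the bound of Andrieu et al. (2024) for random walk Metropolis. For the Metropolis-adjusted Langevin algorithm, a factor $\sqrt d$ separates warm starts from worst-case starts (Chewi et al., 2021; Lee et al., 2021; Wu et al., 2022). Our ripples adapt the cosine perturbations of the first two papers. Qin (2026) showed that randomizing the Langevin step size closes this gap for strongly log-concave targets, through a Cheeger-type aggregation over scales. Theorem 2(b) uses the same algorithmic idea, with a different proof that needs only a Poincaré inequality.

**Proof techniques.** Chen & Gatmiry (2023) control acceptance rates through the stationarity of an exact flow. Comparing discrete and continuous energies by smoothing is classical; see Burago et al. (2014). Theorem 3 goes through a weak Poincaré inequality, as in Andrieu et al. (2022). The warm-start lower bound uses the Markov type argument of Ball (1992).

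## 6 Discussion

Up to logarithms, we have determined the worst-case dimension dependence of PRWM under a bound on the reach. Randomizing the step size adds no cost per iteration and improves the worst-case relaxation time by a factor of order $\sqrt d$.

Our bounds count iterations in exact arithmetic and treat a converged solver as exact. We do not analyse a finite solver tolerance. The lower bounds concern uniform targets and step sizes drawn independently of the state. Whether multi-step constrained Hamiltonian Monte Carlo beats the exponent $3/2$ under A1 alone remains open.

## Organisation of the appendices

Appendix A collects standard facts and proves Lemma 1. Appendix B contains the estimates for a single step size. Appendix C proves the upper bounds and Appendix D the lower bounds. In Appendices A to C we rescale so that $\tau=1$. This leaves $\eta(s)$, $\beta s^2$ and $C_P/s^2$ unchanged.

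## A Useful facts and lemmas

**(F1) Curvature.** Letting $y\to x$ along a geodesic in A1 shows that the second fundamental form satisfies $|\mathrm{II}(u,u)|\le|u|^2$. By polarization, $|\mathrm{II}(u,w)|\le|u||w|$. The derivative of $P_x$ in a direction $u\in T_x$ is $A_u+A_u^\top$, where $A_u=\mathrm{II}(u,P_x\,\cdot)$ satisfies $A_u=Q_xA_uP_x$. Hence $|P_x-P_y|_{\rm op}\le\mathrm{dist}(x,y)$. By the Gauss equation, sectional curvatures lie in $[-2,1]$, so $\mathrm{Ric}\ge-2d$.

**(F2) Distances.** If $|x-y|\le1/2$, then $\mathrm{dist}(x,y)\le1-\sqrt{1-2|x-y|}\le2|x-y|$ (Niyogi et al., 2008, Proposition 6.3).

**(F3) Exponential map.** Along a geodesic of speed at most $1/10$, a Jacobi field satisfies $|Z''|\le|Z|/50$ by (F1). Thus $|Z(1)|\le2(|Z(0)|+|Z'(0)|)$. For $|v|\le1/10$, the point $\exp_xv$ is therefore $2$-Lipschitz in $v$. It is also $2$-Lipschitz in $x$ when $v$ is parallel transported.

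**(F4) Gaussian inequalities.** Let $\xi$ be standard Gaussian, and let $w$ be $1$-Lipschitz with $\mathbb Ew(\xi)=0$. Then $\mathbb Ew^2\le1$ and $\mathbb Ee^{w^2/4}\le\sqrt2$. Also, $\mathrm{Ent}(\varphi^2)\le2\mathbb E|\nabla\varphi|^2$ for Lipschitz $\varphi$ (Bakry et al., 2014, Chapters 4 and 5). The variational formula for the entropy then gives
$$\mathbb E[w^2\varphi^2]\le4\,\mathrm{Ent}(\varphi^2)+4\,\mathbb E[\varphi^2]\log\mathbb Ee^{w^2/4}\le8\,\mathbb E|\nabla\varphi|^2+2\,\mathbb E\varphi^2.$$

*Proof of Lemma 1.* (a) By A1, (F1) and (F2),
$$|Q_x(y'-y)|\le|Q_y(y'-y)|+|P_x-P_y|_{\rm op}|y'-y|\le\big(\tfrac15+\tfrac25\big)|y'-y|.$$
The claim follows from Pythagoras' theorem.

(b) By (a), the map $y\mapsto P_x(y-x)$ is an injective local diffeomorphism on $\mathsf U_x$. Intersect its image with the ball $\{|v|<1/8\}$. This set is open and contains $0$. It is also closed in the ball, by compactness, because its preimages satisfy $|y-x|\le5/32<1/5$. It is therefore the whole ball.

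(c) Let $\gamma(t)=\exp_x(tv)$. The vector $\gamma''(t)$ is normal at $\gamma(t)$ and has norm at most $|v|^2$, so $|P_x\gamma''(t)|\le t|v|^3$ by (F1). Hence $|P_x(\gamma(1)-x)-v|\le|v|^3/6$. We conclude with (a) and (F2). ∎

**Lemma 5.** *If $\ell=|x-y|\le1/5$, then $|\nabla_xN|\le\ell^3$, $|\nabla_yN|\le2\ell^3$ and $|\nabla_x\log\Gamma|\le3d\ell$.*

*Proof.* Let $u\in T_x$ be a unit vector. The derivative of $N$ in $x$ along $u$ is $-2\langle A_u(y-x),Q_x(y-x)\rangle$, which is at most $\ell^3$ in absolute value. Next, $\nabla_yN=2(P_y-P_x)Q_x(y-x)$ has norm at most $2\ell^3$.

Finally, $\Gamma^2=\det(E_y^\top P_xE_y)$, so the derivative of $\log\Gamma$ along $u$ is
$$\tfrac12\,\mathrm{tr}\big[(E_y^\top P_xE_y)^{-1}E_y^\top(A_u+A_u^\top)E_y\big].$$
Since $|Q_xE_y|_{\rm op}\le2\ell$ and $A_u=Q_xA_u$, its absolute value is at most $2d\ell/(1-4\ell^2)\le3d\ell$. ∎

## B Estimates for a single step size

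Fix $s$ with $\beta ds^2\le1$ and $\eta=\eta(s)\le c_0\le1/3600$. The constants $C$ below do not depend on $c_0$, which we decrease finitely many times. Put $r=3s\sqrt d\le1/20$. By (2) and Lemma 5,
$$R_s(y,x)=-R_s(x,y),\qquad|\nabla_xR_s|+|\nabla_yR_s|\le C\eta/s\quad\text{when }|x-y|\le2r.\tag{3}$$

Let $\Pi v=v\min(1,r/|v|)$. This map is odd and $1$-Lipschitz. For $v\sim\mathrm N(0,s^2P_x)$, define
$$G_x(v)=R_s(x,\exp_x\Pi v),\qquad m_s(x)=\mathbb E\,G_x(v).$$

**Lemma 6.** *(a) $\mathrm{Var}\,G_x(v)\le C\eta^2$ and $|m_s(x)|\le C\sqrt d\,\eta$.*

*(b) The function $m_s$ is $(C\eta/s)$-Lipschitz.*

*(c) If $|v|\le r$, then $|R_s(x,Y_x(v))-G_x(v)|\le C\eta^2$.*

*Proof.* By (3) and (F3), $G_x$ is $(C\eta/s)$-Lipschitz. Together with (F4), $G_x(0)=0$ and $G_x=G_x\circ\Pi$, this gives (a).

For (b), move $x$ along a curve and parallel transport $v$. This preserves the law of $v$ and commutes with $\Pi$, so (3) and (F3) apply again.

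For (c), Lemma 1(c) and (3) give the bound $C(\eta/s)r^3\le C\eta^2$. ∎

**Lemma 7 (Hardy inequality).** *For every Lipschitz function $h$ on $\mathsf M$,*
$$\|m_sh\|^2\le C\eta^2\big(\|h\|^2+s^2\|\nabla h\|^2\big).$$

*Proof.* By density in $H^1$, we may assume that $h$ is smooth.

*Step 1: the volume measure.* Consider the measure $\mathrm{vol}(\mathrm dx)\,\mathrm N(0,s^2P_x)(\mathrm dv)$ on the tangent bundle. Let $(z,u)$ be the image of $(x,v)$ under the geodesic flow run for time $\frac12\min(1,r/|v|)$. This time depends only on the conserved quantity $|v|$. By Liouville's theorem, the map $(x,v)\mapsto(z,u)$ therefore preserves the measure.

In the new variables, $x=\exp_z(-\Pi u/2)$ and
$$G_x(v)=w_z(u):=R_s\big(\exp_z(-\Pi u/2),\,\exp_z(\Pi u/2)\big).$$
By (3) and (F3), $w_z$ is odd and $(C\eta/s)$-Lipschitz. In particular, it has mean zero for every $z$.

Apply (F4) at fixed $z$ with $\varphi(u)=h(\exp_z(-\Pi u/2))$, which satisfies $|\nabla\varphi(u)|\le|\nabla h(x)|$. Integrate over $z$ and change variables back. Since $m_s(x)^2\le\mathbb EG_x(v)^2$, we obtain
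$$\int m_s^2h^2\,\mathrm d\mathrm{vol}\le C\eta^2\int\big(h^2+s^2|\nabla h|^2\big)\,\mathrm d\mathrm{vol}.\tag{4}$$

*Step 2: the potential.* Applying (4) to $he^{-V/2}$ proves the lemma up to an additional term $C\eta^2s^2\|h\nabla V\|^2$. Integration by parts gives
$$\|h\nabla V_2\|^2=\int\big(h^2\Delta V_2+2h\langle\nabla h,\nabla V_2\rangle-h^2\langle\nabla V_1,\nabla V_2\rangle\big)\,\mathrm d\pi.$$
By Young's inequality and $|\Delta V_2|\le\beta d$,
$$\|h\nabla V\|^2\le C\big[(\beta d+L^2)\|h\|^2+\|\nabla h\|^2\big].$$
This concludes the proof, since $s^2(\beta d+L^2)\le2$. ∎

**Corollary 8.** $\pi(|m_s|>1)\le2e^{-c/\eta^2}$.

*Proof.* Take $h=e^{\lambda|m_s|}$ with $\lambda=c/\eta^2$. If $c$ and $c_0$ are small, Lemmas 6(b) and 7 give
$$\|m_sh\|^2\le C\eta^2(1+\lambda^2\eta^2)\|h\|^2\le\|h\|^2/16.$$
The set $\{|m_s|>1/2\}$ then carries at most a quarter of $\|h\|^2$, so $\|h\|^2\le\frac43e^\lambda$. Markov's inequality gives $\pi(|m_s|>1)\le\frac43e^{-\lambda}$. ∎

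For smooth $f$, let $e_s(x)=\int(f(y)-f(x))^2K_s(x,\mathrm dy)$. Thus $\int e_s\,\mathrm d\pi=2\mathcal E_{K_s}(f)$.

**Lemma 9 (Smoothing).** *On the open set $\mathsf O_s=\{|m_s|<3\}$, there is a smooth function $S_sf$ such that*
$$|S_sf-f|^2+s^2|\nabla S_sf|^2\le Ce_s.$$

*Proof.* Let $\zeta$ be a smooth nonincreasing function, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $y\in\mathsf U_x$, write $v=P_x(y-x)$ and $\omega=s|\nabla V_2(x)|$, and set
$$t=\frac{\langle\nabla V_2(x),v\rangle-1}{\sqrt{1+\omega^2}},\qquad\theta(x,y)=\zeta\Big(\frac{|v|}{s\sqrt d}-2\Big)\,\zeta\Big(-\frac{R_s(x,y)+4}{2}\Big)\,\zeta(4t+2).$$
Set $\theta=0$ for $y\notin\mathsf U_x$. The function $\theta$ vanishes unless $y$ belongs to
$$\Omega_x=\{y\in\mathsf U_x:\ |v|\le r,\ R_s(x,y)\ge-6,\ t\le-1/4\}.$$
On $\Omega_x$ we have $|y-x|\le2r\le1/10$, by Lemma 1(a). Hence $\theta$ is smooth. Being nonnegative, it has zero gradient wherever it vanishes. Define
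$$Z(x)=\int\theta k_s\,\mathrm d\mathrm{vol}(y),\qquad S_sf(x)=\frac1{Z(x)}\int f(y)\,\theta k_s\,\mathrm d\mathrm{vol}(y).$$

*Step 1: $Z\ge1/20$ on $\mathsf O_s$.* By Lemma 6(c), we have $\theta(x,Y_x(v))=1$ whenever
$$\langle\nabla V_2(x),v\rangle\le-\omega/2,\qquad|v|\le2s\sqrt d,\qquad|G_x(v)-m_s(x)|\le1/2.$$
The first event has probability at least $0.308$. The other two fail with probability at most $1/4$ and $C\eta^2$, respectively. The claim follows for small $c_0$.

*Step 2: moves to $\Omega_x$ are accepted with probability at least $c$.* Let $y\in\Omega_x$. Both $v$ and $v'$ have norm at most $1/10$. By A3 and Lemma 1(b), the solver returns $y$ and the reverse check succeeds.

Expand $V_2$ along the geodesic to $\exp_xv$, then use Lemma 1(c):
$$V_2(y)-V_2(x)\le\langle\nabla V_2(x),v\rangle+\frac{\beta r^2}2+\Big(\frac\omega s+2\beta r\Big)\frac{r^3}2\le1-\frac\omega4+14\eta\omega+6\le7.$$
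Thus $K_s(x,\mathrm dy)\ge e^{-13}k_s(x,y)\,\mathrm{vol}(\mathrm dy)$ on $\Omega_x$. Together with Step 1 and Jensen's inequality, this gives
$$|S_sf(x)-f(x)|^2\le Ce_s(x),\qquad\int_{\Omega_x}(f(y)-S_sf(x))^2k_s\,\mathrm d\mathrm{vol}(y)\le Ce_s(x).\tag{5}$$

*Step 3: the gradient.* Let $D_u$ be the derivative in $x$ along a unit vector $u\in T_x$, with $y\in\Omega_x$ fixed. Since $|v|^2=|y-x|^2-N(x,y)$, Lemma 5 gives
$$\big|D_u\log k_s-\langle u,v\rangle/s^2\big|\le C\eta/s.$$

We claim that $|D_u\theta|\le C/s$. For the first two factors of $\theta$, this follows from $|D_uv|\le2$ and (3). For the third, the derivative of the numerator of $t$ is
$$\nabla^2V_2(u,v)+\langle\mathrm{II}(u,\nabla V_2),y-x\rangle-\langle\nabla V_2,u\rangle.$$
It is at most $(3+2\omega)/s$ in absolute value. The derivative of the denominator is at most $\beta s\le1/s$. Finally, $|t|\le1/2$ wherever $\zeta'(4t+2)\ne0$. This proves the claim.

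We now have
$$D_uS_sf(x)=\frac1{Z(x)}\int_{\Omega_x}(f(y)-S_sf(x))\,D_u(\theta k_s)\,\mathrm d\mathrm{vol}(y),$$
with $|D_u(\theta k_s)|\le(C/s+|\langle u,v\rangle|/s^2)\,k_s$. The Cauchy–Schwarz inequality, (5) and $\mathbb E\langle u,v\rangle^2=s^2$ give $s^2|D_uS_sf|^2\le Ce_s$ for every unit vector $u$. ∎

## C Proofs of Section 4.1

Let $\sigma$ satisfy $\beta d\sigma^2\le1$ and $\eta=\eta(\sigma)\le c_0$. Write $\mathcal L=\Delta-\langle\nabla V,\nabla\cdot\rangle$. Given a smooth $f$, let $F$ be the smooth solution of $F-\sigma^2\mathcal LF=f$, and set $g=f-F$. The function $F$ minimizes
$$\Phi(\tilde F)=\|f-\tilde F\|^2+\sigma^2\|\nabla\tilde F\|^2$$
over $H^1$. Write $\Phi_*=\Phi(F)$. The Poincaré inequality gives
$$\mathrm{Var}_\pi(f)\le2\|g\|^2+2C_P\|\nabla F\|^2\le2(1+C_P/\sigma^2)\,\Phi_*.\tag{6}$$

**Lemma 10.** *With $\mathsf B=\{|m_\sigma|>1\}$, we have $\Phi_*\le C\mathcal E_{K_\sigma}(f)+C\int_{\mathsf B}g^2\,\mathrm d\pi$.*

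*Proof. Step 1: a competitor.* Write $[t]=\min(1,\max(0,t))$ and $\chi=[2-|m_\sigma|]$. The function $\chi$ equals $1$ outside $\mathsf B$, has compact support in $\mathsf O_\sigma$, and is $(C/\sigma)$-Lipschitz by Lemma 6(b). For $\tilde F=\chi S_\sigma f+(1-\chi)F$, we have
$$f-\tilde F=\chi(f-S_\sigma f)+(1-\chi)g,$$
$$\nabla\tilde F=\chi\nabla S_\sigma f+(1-\chi)\nabla F+(S_\sigma f-f+g)\nabla\chi.$$
Since $\nabla\chi=0$ almost everywhere outside $\mathsf B$, Lemma 9 gives
$$\Phi_*\le\Phi(\tilde F)\le C\mathcal E_{K_\sigma}(f)+C\int_{\mathsf B}\big(g^2+\sigma^2|\nabla F|^2\big)\,\mathrm d\pi.\tag{7}$$

*Step 2: the Hessian of $F$.* Let $\mathcal L_2=\Delta-\langle\nabla V_2,\nabla\cdot\rangle=\mathcal L+\langle\nabla V_1,\nabla\cdot\rangle$. Bochner's formula reads
$$\tfrac12\mathcal L_2|\nabla F|^2=|\nabla^2F|_{\rm HS}^2+\langle\nabla F,\nabla\mathcal L_2F\rangle+(\mathrm{Ric}+\nabla^2V_2)(\nabla F,\nabla F).$$
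Integrating against $\pi$, integrating by parts and using (F1), we get
$$\|\nabla^2F\|^2\le L\|\nabla^2F\|\|\nabla F\|+\|\mathcal LF\|\big(\|\mathcal LF\|+L\|\nabla F\|\big)+(2d+\beta)\|\nabla F\|^2.$$
Since $\sigma^2\mathcal LF=-g$ and $\sigma^2(L^2+d+\beta)\le3$, it follows that $\sigma^4\|\nabla^2F\|^2\le C\Phi_*$.

*Step 3: absorption.* Lemma 7 with $h=|\nabla F|$ yields
$$\sigma^2\int_{\mathsf B}|\nabla F|^2\,\mathrm d\pi\le C\eta^2\big(\sigma^2\|\nabla F\|^2+\sigma^4\|\nabla^2F\|^2\big)\le C\eta^2\Phi_*.$$
For small $c_0$, this term is absorbed by the left-hand side of (7). ∎

*Proof of Theorem 2.* Let $\sigma_j=2^{-j}\sigma$, so that $\eta(\sigma_j)\le2^{-j}\eta$. Write $m_j$, $S_j$ and $\mathcal E_j$ for $m_{\sigma_j}$, $S_{\sigma_j}$ and $\mathcal E_{K_{\sigma_j}}(f)$. By Lemma 6(a) and the condition on $J$, we have $|m_J|\le1$ everywhere. Therefore
$$\mathsf B\subset\bigcup_{j=1}^J\mathsf A_j,\qquad\mathsf A_j=\{|m_{j-1}|>1,\ |m_j|\le1\}.$$

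Define
$$\chi_j=\big[2|m_{j-1}|-1\big]\cdot\big[2-|m_j|\big],\qquad h_j=\chi_j\,(S_jf-F).$$
The function $\chi_j$ equals $1$ on $\mathsf A_j$ and is $(C/\sigma_j)$-Lipschitz. On its support, $|m_{j-1}|\ge1/2$ and $|m_j|\le2$. We apply Lemma 7 with step size $\sigma_{j-1}$, and then Lemma 9 with step size $\sigma_j$. Since $S_jf-F=(S_jf-f)+g$, we obtain
$$\|h_j\|^2\le4\|m_{j-1}h_j\|^2\le C4^{-j}\eta^2\big(\|h_j\|^2+\sigma_j^2\|\nabla h_j\|^2\big)\le C4^{-j}\eta^2(\mathcal E_j+\Phi_*).$$

On $\mathsf A_j$ we have $g=h_j+(f-S_jf)$. Summing over $j$ and using Lemma 9 again,
$$\int_{\mathsf B}g^2\,\mathrm d\pi\le C\sum_{j=1}^J\mathcal E_j+C\eta^2\Phi_*.$$
Insert this into Lemma 10 and absorb the last term:
$$\Phi_*\le C\sum_{j=0}^J\mathcal E_j=C(J+1)\,\mathcal E_{K_{\sigma,J}}(f).$$
With (6), this proves the general bound for smooth $f$, and then for all $f\in L^2(\pi)$ by density. The choices in (a) and (b) satisfy the three conditions when $C_1$ is large. ∎

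*Proof of Theorem 3.* If $0\le f\le W$, then $0\le F\le W$ by the maximum principle, so $|g|\le W$. By (6), Lemma 10 and Corollary 8,
$$\mathrm{Var}_\pi(f)\le A\big(\mathcal E_{K_\sigma}(f)+2W^2e^{-c/\eta^2}\big),\qquad A=C(1+C_P/\sigma^2).$$
By approximation, this holds for every measurable $f$ with values in $[0,W]$.

The densities $f_k$ of $\mu\bar K_\sigma^k$ with respect to $\pi$ take values in $[0,W]$. Since $\bar K_\sigma$ has spectrum in $[0,1]$, they satisfy $\mathrm{Var}_\pi(f_{k+1})\le\mathrm{Var}_\pi(f_k)-\frac12\mathcal E_{K_\sigma}(f_k)$. Iterating,
$$\chi^2(\mu\bar K_\sigma^k|\pi)\le We^{-k/(2A)}+2AW^2e^{-c/\eta^2}.$$
Our choice of $\sigma$ gives $\eta^2\le4/(C_1H)$ and $A\le CC_1H\Theta$. Moreover $\Theta W^2/\varepsilon^2\le e^{2H}$. Hence the second term is at most $\varepsilon^2/2$ when $C_1$ is large. The first term is at most $\varepsilon^2/2$ once $k\ge4AH$. ∎

## D Proofs of Section 4.2

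Here constants may depend on $\kappa$, the dimension $d$ is large, and $p=d^{-2\kappa-2}$. Gradients of $q$ and $\psi$ are Euclidean.

### D.1 The rippled sphere

For $d^{-1}\le a\le d^{-3/4}$ and $x\in\mathbb R^d$, define
$$\psi(x)=\frac{a^2}2\sum_{i=1}^d\cos\frac{x_i}a,\qquad q(x)=\frac{|x|^2-1}2+\psi(x),\qquad b(x)=\Big(\sin\frac{x_i}a\Big)_{i\le d}.$$
Let $\mathsf S_a=q^{-1}(0)$. We have $\nabla q=x-\frac a2b(x)$ and $\frac12I\preceq\nabla^2q\preceq\frac32I$. On $\mathsf S_a$, we have $\big||x|^2-1\big|\le a^2d$ and $|\nabla q|=1+o(1)$.

Thus $\mathsf S_a$ is a convex hypersurface of diameter less than $3$, with principal curvatures at least $1/3$. Lichnerowicz's theorem states that a compact $k$-manifold with $\mathrm{Ric}\ge(k-1)\rho>0$ has spectral gap at least $k\rho$. The Poincaré constant of $\mathsf S_a$ is therefore at most $9/(d-1)$.

Let $\mathsf M_a=\mathsf S_a\times\{z\in\mathbb R^2:|z|=\varrho\}$. It has dimension $d$, and $C_P=\varrho^2$ by tensorization. The example of Section 3.1, applied to the map $(q(x),(|z|^2-\varrho^2)/(2\varrho))$, shows that A1 holds with $\tau=1/2$.

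Below, $x$, $y$ and $v$ denote components in the factor $\mathsf S_a$. We write $\ell=|y-x|$ and $\alpha=|Q_x(y-x)|$. Strong convexity and $q(x)=q(y)$ give
$$y-x=v-\alpha\frac{\nabla q(x)}{|\nabla q(x)|},\qquad\alpha|\nabla q(x)|=\langle\nabla q(x),x-y\rangle\ge\frac{\ell^2}4.\tag{8}$$

**Lemma 11.** *There is $C_0$ such that the following holds with $\lambda=C_0\sqrt{\log d}$. Let $s\ge4a\sqrt{\log d}$ and $x\in\mathsf S_a$. With probability at least $1-p$ over $v\sim\mathrm N(0,s^2P_x)$, every $y\in\mathsf S_a$ with $P_x(y-x)=v$ satisfies:*

*(i) $\ell\ge s\sqrt d/2$ and $|\langle v,b(x)\rangle|\le\lambda\ell$;*

*(ii) $|\sum_i\cos(y_i/a)|\le\lambda\sqrt d$ and $\big||b(y)|^2-d/2\big|\le\lambda\sqrt d$;*

*(iii) $|\langle y,b(y)\rangle|\le\lambda$ and $|\langle y-x,b(y)\rangle|\le\lambda\ell$.*

*Proof.* Write $v=sP_x\xi$, with $\xi$ standard Gaussian in $\mathbb R^d$. Except with probability $e^{-cd}$, we have $|P_x\xi|\ge\sqrt d/2$ and $|\xi|\le2\sqrt d$. Then $\ell\ge|v|\ge s\sqrt d/2$. The variable $\langle v,b(x)\rangle$ is Gaussian with variance at most $s^2d$. This proves (i).

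Let $\mathsf n$ be the unit normal at $x$. On the event above, every solution has the form $y=x+s\xi+t\mathsf n$ with $|t|\le\ell+s|\xi|\le5\ell\le15$. For a fixed $t$, consider the following five functions of $\xi$, with $y=x+s\xi+t\mathsf n$:
$$\frac{\sum_i\cos(y_i/a)}{\sqrt d},\quad\frac{\sum_i\cos(2y_i/a)}{\sqrt d},\quad\langle x,b(y)\rangle,\quad\langle\mathsf n,b(y)\rangle,\quad\frac{\langle\xi,b(y)\rangle}{\sqrt d}.$$
Each is a sum of independent terms, the $i$-th being bounded by $c_i(1+|\xi_i|)$ with $\sum_ic_i^2\le2$. With $w=s/a\ge4\sqrt{\log d}$, we have
$$|\mathbb Ee^{\mathrm iw\xi_1}|=e^{-w^2/2},\qquad|\mathbb E\xi_1e^{\mathrm iw\xi_1}|=we^{-w^2/2}.$$
So each sum has mean at most $1$ in absolute value. By Hoeffding's inequality for sub-Gaussian variables, each is at most $C\sqrt{\log d}$ in absolute value, except with probability $pd^{-2}$.

When $|\xi|\le2\sqrt d$, the five sums are $(2/a)$-Lipschitz in $t$, and $2/a\le2d$. A union bound over a grid of spacing $1/d$ extends the estimates to all $|t|\le15$. Now (ii) follows from $2|b(y)|^2=d-\sum_i\cos(2y_i/a)$. Item (iii) follows from
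$$\langle y-x,b(y)\rangle=s\langle\xi,b(y)\rangle+t\langle\mathsf n,b(y)\rangle,$$
together with $s\sqrt d\le2\ell$, $|t|\le5\ell$ and $\ell\le3$. ∎

### D.2 Short steps

Let $D(s)=\mathbb E|z'-z|^2$ be the mean squared displacement of the circle component in one stationary step of $K_s$. Since $\mathrm{Var}_\pi(z_1)=\varrho^2/2$ and $\mathcal E_{K_s}(z_1)\le D(s)/2$,
$$t_{\rm rel}(K_s)\ge\varrho^2/D(s).\tag{9}$$

Suppose that $s\le d^{-2/3}$. Except with probability $p$, the full tangent step has norm at most $1/20$. In that case A3 gives $|z'-z|<1/10$, so $|z'-z|$ is at most twice the circle component of the step. Hence
$$D(s)\le4s^2+4\varrho^2p\le4s^2+4d^{-2}.\tag{10}$$

### D.3 Proof of Theorem 4(a)

Take $a=d^{-3/4}$ and $\mathsf M=\mathsf M_a$. Let $s\ge C_2a\sqrt{\log d}$, where $C_2>\max(4,200C_0)$. Define the set of ordered pairs
$$\mathcal A=\big\{(x,y):\ |b(y)|^2\ge d/4,\ \ |\langle y,b(y)\rangle|\le\lambda,\ \ |\langle y-x,b(y)\rangle|\le\lambda|y-x|\big\}.$$
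On the event of Lemma 11, we have $(x,y)\in\mathcal A$. We claim that $(y,x)\notin\mathcal A$ on the same event.

Suppose otherwise. Then $|b(x)|^2\ge d/4$ and $|\langle x,b(x)\rangle|\le\lambda$. By (8), Lemma 11(i) and $\lambda=o(ad)$,
$$\langle y-x,b(x)\rangle=\langle v,b(x)\rangle+\frac{\alpha}{|\nabla q(x)|}\Big(\frac a2|b(x)|^2-\langle x,b(x)\rangle\Big)\ge-\lambda\ell+\frac{ad\,\ell^2}{50}.$$
But $ad\,\ell\ge ad^{3/2}s/2=s/(2a)>100\lambda$. The right-hand side therefore exceeds $\lambda\ell$, which contradicts $(y,x)\in\mathcal A$.

Consequently, the stationary measure of accepted moves gives mass at most $p$ to $\{(x,y)\notin\mathcal A\}$, and at most $p$ to $\{(y,x)\in\mathcal A\}$. By the symmetry of (1), it also gives mass at most $p$ to $\{(x,y)\in\mathcal A\}$. Its total mass is thus at most $2p$, and $D(s)\le8\varrho^2p\le8d^{-2}$.

Combining this with (10) for the remaining step sizes,
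$$D_*:=\sup_{s>0}D(s)\le Cd^{-3/2}\log d.$$
For every mixture $K$ of the kernels $K_s$, we get $\mathcal E_K(z_1)\le D_*/2$. Hence $t_{\rm rel}(K)\ge\varrho^2/D_*$.

For the warm start, let $(X_k)$ be the stationary chain with kernel $\bar K$. The inequality $1-t^k\le k(1-t)$ on $[0,1]$ and the spectral theorem give
$$\mathbb E\big(z_1(X_k)-z_1(X_0)\big)^2\le k\,\mathcal E_K(z_1)\le kD_*/2.$$
Let $\mu$ be $\pi$ conditioned on $\{z_1\ge\varrho/2\}$, which is $3$-warm. By Markov's inequality, $\mu\bar K^k(z_1\le0)\le6kD_*/\varrho^2$. Since $\pi(z_1\le0)=1/2$, the total variation distance is at least $1/4$ for all $k\le\varrho^2/(24D_*)$. ∎

### D.4 Proof of Theorem 4(b)

Take $a=C_3\sqrt{\log d}/d$, with $C_3$ large, and $\mathsf M'=\mathsf M_a$. If $s<4a\sqrt{\log d}$, then (9) and (10) give the result. Assume from now on that $s\ge4a\sqrt{\log d}$.

Consider the relatively open set
$$\mathsf T=\Big\{x\in\mathsf S_a:\ \sum_i\cos(x_i/a)<3-d\Big\}.$$
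It is nonempty: take $x_1=\dots=x_{d-1}=\pi a$ and choose $x_d$ by the intermediate value theorem. On $\mathsf T$, we have $|b(x)|^2\le2\sum_i(1+\cos(x_i/a))<6$.

Fix $x\in\mathsf T$ and work on the event of Lemma 11. Put $\delta=a^2d$. The implicit constants below do not depend on $C_3$ once $d$ is large. We have
$$\psi(x)=-\frac\delta2+O(a\lambda),\qquad\psi(y)=O(a\lambda).$$
On $\mathsf S_a$, the identity $|\nabla q(x)|^2=1-2\psi(x)-a\langle x,b(x)\rangle+a^2|b(x)|^2/4$ holds. Applied at $x$ and at $y$, it gives
$$|\nabla q(x)|^2=1+\delta+O(a\lambda),\qquad|\nabla q(y)|^2=1+\frac\delta8+O(a\lambda).$$

Let $\alpha'=|Q_y(x-y)|$. From (8) and $q(x)=q(y)$,
$$\alpha|\nabla q(x)|=\frac{\ell^2}2+\psi(y)-\psi(x)-\frac a2\langle b(x),x-y\rangle=\frac{\ell^2+\delta}2+O(a\lambda),$$
$$\alpha'|\nabla q(y)|=\frac{\ell^2}2+\psi(x)-\psi(y)-\frac a2\langle b(y),y-x\rangle=\frac{\ell^2-\delta}2+O(a\lambda).$$
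Since $\delta^2=o(a)$, it follows that
$$\alpha-\alpha'=\delta\Big(1-\frac{7\ell^2}{32}\Big)+O(a\lambda).$$
Now $\ell^2\le4(1+\delta)$ and $a\lambda/\delta=C_0/C_3$. Therefore $\alpha-\alpha'\ge\delta/10$ when $C_3$ is large. Moreover, $\alpha\ge\ell^2/5\ge s^2d/20$ by (8) and Lemma 11(i).

The circle contributes the same amount, $|z'-z|^4/(4\varrho^2)$, to both normal terms in (2). Hence, for large $C_3$,
$$R_s=-\frac{(\alpha-\alpha')(\alpha+\alpha')}{2s^2}\le-\frac{\delta d}{400}=-\frac{C_3^2\log d}{400}\le\log p.$$
From any state whose first component lies in $\mathsf T$, the chain thus moves with probability at most $2p$.

Let $\mathsf A$ be a set of such states with $0<\pi(\mathsf A)\le1/2$. Then $\mathcal E_{K_s}(\mathbf 1_{\mathsf A})\le2p\,\pi(\mathsf A)$ and $\mathrm{Var}_\pi(\mathbf 1_{\mathsf A})\ge\pi(\mathsf A)/2$. We conclude that
$$t_{\rm rel}(K_s)\ge\frac1{4p}\ge\frac{\varrho^2d^2}{4}.\qquad\blacksquare$$
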